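# A Combinatorial O(k log n + n log³ n log Δ) Algorithm for the Integer Multicommodity Flow Problem on a Bidirectional Cycle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study integer multicommodity flows on directed cycles with $n$ nodes, $k$ commodities, integer capacities, and integer demands of total $\Delta$. Myung showed that the feasibility problem on a bidirectional cycle can be solved in polynomial time by linear programming and rounding. We give a deterministic combinatorial algorithm that needs only $O(k\log n+n\log^3 n\log\Delta)$ arithmetic operations. A strongly polynomial variant needs $O(k\log n+n^2\log^5 n)$. The same bounds hold for maximizing the total integer flow on a unidirectional cycle when each commodity is bounded by its demand. On a bidirectional cycle, this bounded maximization problem is NP-hard, even with unit demands and equal capacities.

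Keywords: Integer Multicommodity Flows, Directed Cycles, Monge Matrices, Combinatorial Algorithm

## 1. Introduction

An instance of a multicommodity flow problem consists of a digraph with arc capacities and a set $K$ of $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$ and a demand $d(i)$. Capacities and demands are nonnegative integers, and $\Delta=\sum_{i\in K}d(i)$. The *integer multicommodity flow problem* (IMFP) asks for integer flows of values $d(i)$ that together respect the capacities. The *maximum IMFP* ignores the demands and maximizes the total value. The *bounded maximum IMFP*, which contains both, maximizes the total value while commodity $i$ sends at most $d(i)$.

Our graphs have the nodes $0,\dots,n-1$, counted modulo $n$, where $n\ge3$. *Link* $e$ joins the nodes $e$ and $e+1$. In a *unidirectional cycle* it carries the clockwise arc $(e,e+1)$, of capacity $c^+(e)$. In a *bidirectional cycle* it also carries the arc $(e+1,e)$, of capacity $c^-(e)$. These graphs model optical rings [14, 15].

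On an undirected cycle, the cut condition characterizes fractional feasibility [12], and the IMFP takes linear time [10]. Myung [11] showed that on a bidirectional cycle the cut condition is insufficient, and that a fractionally feasible instance may have no half-integer solution. Wilfong and Winkler [15] solved the bidirectional case with unit demands and equal capacities. Wan and Yang [14] allowed arbitrary demands, and Myung [11] allowed arbitrary capacities as well. All three round solutions of linear programs with $k$ variables and $2n$ capacity constraints, whose matrices can have $\Theta(nk)$ nonzero entries. We know of no earlier near-linear algorithm for this problem.

Myung [11] also solved the maximum IMFP on both kinds of cycle, by linear programming and the rounding of Bartholdi et al. [5]. With unit demands, the bounded problem is known as call control. Adamy et al. [1] solved it in polynomial time when the routes are fixed, using repeated greedy passes. Anand and Erlebach [3] gave an additive approximation for rings in which the routes are also chosen.

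In this paper, we solve the IMFP on a bidirectional cycle deterministically in time
$$O\big(k\log n+n\log^3 n\cdot\min\{\log\Delta,\ n\log^2 n\}\big).\tag{1}$$
Time counts comparisons and arithmetic operations, including integer division, on integers bounded by a polynomial in $n$, $k$ and the input numbers. Logarithms are taken to be at least 1. Thus the near-linear bound has a factor $\log\Delta$, while the strongly polynomial bound is nearly quadratic in $n$. We then obtain (1) for the bounded maximum IMFP on a unidirectional cycle, and show that this problem is NP-hard on a bidirectional cycle.

Several ingredients come from earlier work. Fixing the total clockwise flow is the idea of [14, 15], and prescribing the total is also used in [1, 5]. Ordered periodic walks and their potentials come from the study of the Frenkel–Kontorova model [4, 6]. Lemma 3 is an instance of discrete midpoint convexity [9], and the halving in Lemma 5 follows Reif [13]. We also use matrix searching [2] and parametric search [8]. The main new step is a continued fraction search over dual solutions. It has $O(\log n)$ rounds, each nearly linear in $n$, and ends with a flow or a violated inequality.

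## 2. Feasibility problem on a bidirectional cycle

Let $P_i$ be the set of links on the clockwise path from $s_i$ to $t_i$. The counterclockwise path uses exactly the other links. Let $x(i)$ be the amount of commodity $i$ routed clockwise, and put
$$g(x,e)=\sum_{i:\,e\in P_i}x(i),\qquad \bar d(e)=\sum_{i:\,e\notin P_i}d(i).$$
For an integer vector $u$ and an integer $T$ with $0\le T\le\Delta$, consider the system
$$
\begin{aligned}
\text{(P1)}\qquad &\textstyle\sum_{i\in K}x(i)=T,\\
&g(x,e)\le u(e)\quad\text{for every link }e,\\
&0\le x\le d,\quad x\text{ integer}.
\end{aligned}
$$

**Lemma 1:** The solutions of the IMFP with total clockwise flow $T$ are the solutions of (P1) for
$$u(e)=u_T(e):=\min\{c^+(e),\ c^-(e)-\bar d(e)+T\}.$$

*Proof.* The clockwise load of $e$ is $g(x,e)$. Its counterclockwise load is $\sum_{i:\,e\notin P_i}(d(i)-x(i))=\bar d(e)-T+g(x,e)$. ∎

For a nonnegative integer vector $y$ on the links and an integer $q$, define
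$$\Phi(y,q)=\sum_e u(e)y(e)+\sum_{i\in K}d(i)\,(q-y(P_i))_+,$$
where $y(P)=\sum_{e\in P}y(e)$ and $(r)_+=\max\{r,0\}$. Multiply the inequality $q\le y(P_i)+(q-y(P_i))_+$ by $x(i)$ and sum over $i$. This shows that if (P1) has a solution, then
$$qT\le\Phi(y,q).\tag{2}$$

The following result is proved in Section 3.

**Theorem 1:** After $O(n+k\log n)$ preprocessing that is independent of $u$ and $T$, we can decide in $O(n\log^3 n)$ time whether (P1) has a solution. If it has none, we obtain a pair $(y,q)$ violating (2). Otherwise we obtain a solution in $O(k+n\log n)$ further time.

During the decision, numbers depending on $u$ and $T$ are only added, subtracted, compared, and multiplied by integers determined by earlier comparisons. There are $O(n\log^2 n)$ such comparisons.

**Theorem 2:** The IMFP on a bidirectional cycle can be solved deterministically in time (1).

*Proof.* The numbers $\bar d(e)$ are found by prefix sums in $O(n+k)$ time. Call $T$ *good* if (P1) is solvable for $u=u_T$. We keep an interval $I$ of integers containing all good values, initially $[0,\Delta]$. If $I$ becomes empty, the IMFP is infeasible by Lemma 1.

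To *probe* $T\in I$, apply Theorem 1. If $T$ is good, construct the flow and stop. Otherwise we have a pair $(y,q)$ violating (2). For each $e$, select a term that attains the minimum defining $u_T(e)$. As a function of $T'$, this term bounds $u_{T'}(e)$ from above. Substituting these terms in (2) gives a linear inequality in $T'$ that holds for every good $T'$ and fails at $T$. Hence we can delete from $I$ the value $T$ and everything on one side of it. Bisection therefore needs $O(\log\Delta)$ probes.

For the other bound we use the method of Megiddo [8]. Compute $u_T$ and run the decision procedure with $T$ as an indeterminate. Every comparison asks for the sign of an affine function of $T$. If this function is not constant, let $\rho$ be its root, and probe each of $\lfloor\rho\rfloor$ and $\lceil\rho\rceil$ that is still in $I$. Afterwards the sign is constant on $I$. When the run ends, all values in $I$ have the same answer, so one more probe settles the problem. This takes $O(n\log^2 n)$ probes. ∎

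The load balancing problem of [14, 15] asks for the least common capacity of all arcs that admits an integer flow. This capacity is at most $\Delta$, so a further bisection finds it, and the flow, in $O(k\log n+n\log^3 n\log^2\Delta)$ time.

## 3. Algorithm for the flow problem with a prescribed total

In this section, we prove Theorem 1. We first express (2) in terms of closed walks.

Let each integer $a$ stand for the link $a \bmod n$. Then $P_i$ appears as an interval $[f,f']$ of fewer than $n$ integers, together with its translates by multiples of $n$. We call these intervals the *copies* of $i$, and give each the demand $d(i)$. For integers $a,b$, let $h(a,b)$ be the total demand of the copies with $a<f\le f'<b$, and put
$$w(a,b)=u(b)+h(a,b).$$
Both functions are unchanged when $n$ is added to both arguments. Also $h(a,b)=0$ for $b\le a$, and
$$h(a-n,b)=h(a,b+n)=h(a,b)+\Delta\qquad\text{for }b\ge a+n.\tag{3}$$

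To evaluate $h$ it therefore suffices to treat $0\le a<b<3n$, which involves at most $3k$ copies. Insert them by decreasing $f$ into a persistent binary tree of sums indexed by $f'$. This is the preprocessing. Afterwards an *evaluation* of $h$ or $w$ takes $O(\log n)$ time.

Both functions are *Monge*: for $a\le a'$ and $b\le b'$,
$$w(a,b)+w(a',b')\le w(a,b')+w(a',b).$$
Indeed, the difference of the two sides is the demand of the copies with $a<f\le a'$ and $b\le f'<b'$. By Aggarwal et al. [2], all row minima or all column minima of a $p\times p'$ Monge matrix can be located with $O(p+p')$ evaluations and other operations.

A *walk* with $m$ steps is a sequence of integers $a_0,\dots,a_m$. Its length is $\sum_{j=1}^m w(a_{j-1},a_j)$. By the Monge property, replacing two walks with $m$ steps by their termwise minimum and maximum does not increase their total length. We call this *uncrossing*. In particular, suppose $C$ is a shortest $m$-step walk between its ends, and both ends of $W$ are at least those of $C$. Then $\max(W,C)$ has the ends of $W$ and is no longer than $W$. The symmetric statement holds for the minimum.

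A *class* is a pair of integers $v=(m,q)$ with $m\ge1$. It is *primitive* if $\gcd(m,q)=1$. A *pattern* of class $v$ is a nonnegative integer vector $y$ on the links with sum $m$, and its cost is $\Phi(y,q)$. Let $F(v)$ be the least cost, and put
$$E(v)=F(v)-qT.$$
If $E(v)<0$, an optimal pattern violates (2). A walk is *closed of class* $v$ if it has $m$ steps and $a_m=a_0+qn$. Its pattern counts how often each link occurs among $a_1,\dots,a_m$.

A *counting function* of $y$ is an integer function $\pi$ with $\pi(a)-\pi(a-1)=y(a)$. The *list* of $y$ is the nondecreasing sequence $z_j=\min\{a:\pi(a)\ge j\}$, $j\in\mathbb Z$. It contains each integer $a$ exactly $y(a)$ times, and $z_{j+m}=z_j+n$. Adding a constant to $\pi$ shifts the indices. We call $z_j,z_{j+q},\dots,z_{j+mq}$ a *sorted walk* of $y$.

**Lemma 2:** The length of a closed walk is at least the cost of its pattern. If $y$ has primitive class $(m,q)$, every sorted walk of $y$ is closed of that class, has pattern $y$, and has length $\Phi(y,q)$.

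*Proof.* The terms involving $u$ agree, so we compare the coefficients of $d(i)$. Put $N(a)=\lfloor(a-s_i)/n\rfloor$. A copy of $i$ starting in $(a,b]$ either ends before $b$ or contains $b$. So the number of copies of $i$ counted in $h(a,b)$ is at least $N(b)-N(a)$, less one if $b\in P_i$. Summing along the closed walk gives at least $q-y(P_i)$. The sum is also nonnegative, which proves the first claim.

For a primitive class, the multiples of $q$ run through all residues modulo $m$. Hence a sorted walk has pattern $y$ and length $\sum_{j=0}^{m-1}w(z_j,z_{j+q})$. Fix one copy $[f,f']$ of $i$. By periodicity, the coefficient of $d(i)$ is the number of $j\in\mathbb Z$ with $z_j<f$ and $z_{j+q}>f'$. Exactly $y(P_i)$ terms of the list lie in $[f,f']$, so this number is $(q-y(P_i))_+$. ∎

**Lemma 3:** Let $y,y'$ be patterns of classes $v,v'$ with counting functions $\pi,\pi'$, and suppose that $\bar v=(v+v')/2$ is integral. Then $\lfloor(\pi+\pi')/2\rfloor$ and $\lceil(\pi+\pi')/2\rceil$ are counting functions of patterns $y_1,y_2$ of class $\bar v$. They satisfy $y_1+y_2=y+y'$, and their total cost is at most that of $y$ and $y'$.

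*Proof.* Write $\bar v=(\bar m,\bar q)$. Both functions are nondecreasing and increase by $\bar m$ over a period, and their sum is $\pi+\pi'$. Their difference takes only the values 0 and 1, so $|y_1(P_i)-y_2(P_i)|\le1$. Thus the integers $\bar q-y_1(P_i)$ and $\bar q-y_2(P_i)$ do not have strictly opposite signs. The sum of their positive parts is therefore
$$(q+q'-y(P_i)-y'(P_i))_+\le(q-y(P_i))_++(q'-y'(P_i))_+ .\qquad∎$$

We now turn to certificates of feasibility. A *potential* is a triple $(G,\lambda,S)$, where $G$ is a function on $\mathbb Z$, such that
$$G(a+n)=G(a)+S,\qquad G(b)-G(a)+\lambda\le w(a,b)\quad\text{for all }a,b.$$
A step $(a,b)$ is *tight* if the inequality is an equality. A closed walk of class $(m,q)$ has length at least $\lambda m+Sq$, with equality exactly when all its steps are tight.

**Lemma 4:** From a potential with $\lambda\ge0$ and $S=T$, we can construct a solution of (P1) in $O(k+n\log n)$ time.

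*Proof.* Note that $u(b)=w(b,b)\ge\lambda\ge0$. Replace $G$ by $\lfloor G\rfloor$. Since $w$ and $T$ are integral, we still have $G(b)-G(a)\le w(a,b)$ and $G(a+n)=G(a)+T$. Define
$$H(b)=\min_a\,(G(a)+h(a,b)),\qquad G'(a)=\max_b\,(H(b)-h(a,b)).$$
By (3) and $0\le T\le\Delta$, both extrema are attained with $-n<b-a<2n$. Both functions increase by $T$ over a period, so matrix searching finds them with $O(n)$ evaluations. Clearly $G'\le G$.

The function $R(a,b)=G'(a)+h(a,b)-H(b)$ is nonnegative and Monge. Hence its zeros are closed under coordinatewise minimum and maximum. Every row has a zero by the definition of $G'$. Every column has a zero because $G'\le G$.

Put $\xi(f)=G'(f)-G'(f-1)$. Let $\delta(f,b)$ be the demand of the copies that start at $f$ and end before $b$. It is nondecreasing in $b$, and
$$R(f,b)-R(f-1,b)=\xi(f)-\delta(f,b).$$
Thus $R(f,b)=0$ implies $\xi(f)\le\delta(f,b)$, and $R(f-1,b)=0$ implies $\xi(f)\ge\delta(f,b)$. In particular, $\xi(f)$ lies between 0 and the total demand starting at $f$. Assign $\xi(f)$ units to the commodities starting at $f$, filling those with shorter paths first. With radix sorting this takes $O(n+k)$ time. It gives an integer vector $x$ with $0\le x\le d$ and total $T$, whose loads are
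$$g(x,b)=\sum_{f\le b}(\xi(f)-\delta(f,b))_+ .$$

Fix $b$ and choose $a$ with $R(a,b)=0$. If $f\le a$, then row $f$ has a zero in a column at most $b$, so $\xi(f)\le\delta(f,b)$. If $f>a$, then row $f-1$ has a zero in a column at least $b$, so $\xi(f)\ge\delta(f,b)$. Hence $g(x,b)=0\le u(b)$ if $a\ge b$. Otherwise the sum telescopes, and
$$g(x,b)=R(b,b)=G'(b)-H(b)\le G(b)-H(b)\le u(b).\qquad∎$$

Next we show how to search near a given pattern. Let $y$ have primitive class $(m,q)$. We always index its list so that $z_1-z_0\le n/m$. The *strip* of $y$ consists of the integer intervals
$$\Gamma_j=[z_{jq},z_{jq+1}],\qquad j\ge0,$$
called *layers*. A walk lies in the strip if $a_j\in\Gamma_j$ for all $j$. We have $\Gamma_{j+m}=\Gamma_j+qn$. Modulo $n$, the layers $\Gamma_0,\dots,\Gamma_{m-1}$ are exactly the $m$ gaps of the list, so their total size is $n+m$. The two boundaries of the strip are sorted walks of $y$, continued periodically.

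Given starting labels on the first layer, we can propagate shortest distances from layer to layer by matrix searching. We call this a *sweep*. Its number of evaluations is linear in the total size of the layers, and the same holds if the layers are restricted to subintervals.

**Lemma 5:** Let $y$ have primitive class $(m,q)$ with $m=O(n)$. With $O(n\log n)$ evaluations we can do the following.

(a) Find a shortest closed walk of class $(m,q)$ in the strip of $y$. Call its length $\mu$.

(b) Given $\kappa\le\mu$ and $z\in\{z_0,z_1\}$, compute for all $b\in\Gamma_0$ the minimum $\psi(b)$ of $\operatorname{length}(W)-t\kappa$. Here $t\ge0$ is arbitrary, and $W$ is a walk in the strip with $tm$ steps from $z$ to $b+tqn$. For any one $b$, we can also find a minimizing walk with $tm\le n$.

*Proof.* For $a,b\in\Gamma_0$, let $M(a,b)$ be the least length of an $m$-step walk in the strip from $a$ to $b+qn$. Uncrossing keeps walks inside the strip, so $M$ is Monge.

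(a) We construct closed walks $C_a$ from $a$, of length $M(a,a)$, that are termwise nondecreasing in $a$. One sweep finds $C_{z_0}$, and a sweep above it finds $C_{z_1}$. Suppose $C_\alpha\le C_\beta$ are known. By uncrossing, for all $a,b\in[\alpha,\beta]$ the value $M(a,b)$ is attained between $C_\alpha$ and $C_\beta$. If $\beta-\alpha\ge2$, put $\gamma=\lfloor(\alpha+\beta)/2\rfloor$, find $C_\gamma$ by sweeping this region, and recurse on $[\alpha,\gamma]$ and $[\gamma,\beta]$.

The sweep for $[\alpha,\beta]$ needs $O\big(m+\sum_{j<m}(C_\beta(j)-C_\alpha(j))\big)$ evaluations. The sums add up to at most $n$ at each of the $O(\log n)$ levels of the recursion. There are $O(1+n/m)$ intervals, so the terms $m$ add up to $O(n)$. The shortest $C_a$ is the required walk.

(b) Let $z=z_0$; the other case is the mirror image. The matrix $M'=M-\kappa$ is Monge with nonnegative diagonal, and we want the distances from $z_0$ under the arc lengths $M'$. We claim that they are given by
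$$\psi(z_0)=0,\qquad \psi(b)=\min_{z_0\le a<b}\,(\psi(a)+M'(a,b)).\tag{4}$$
It suffices to show that these numbers satisfy $\psi(b)\le\psi(a)+M'(a,b)$ for all $a,b$. We use induction on $a$, and only the case $b<a$ needs proof. Let $p<a$ attain the minimum for $\psi(a)$. Then
$$\psi(a)+M'(a,b)=\psi(p)+M'(p,a)+M'(a,b)\ge\psi(p)+M'(p,b)+M'(a,a)\ge\psi(b).$$

We evaluate (4) along the recursion of (a). On entering $[\alpha,\beta]$, the label of $\alpha$ is final, and the labels on $(\alpha,\beta]$ account for all predecessors below $\alpha$. If $\beta=\alpha+1$, one sweep accounts for $\alpha$. Otherwise we first process $[\alpha,\gamma]$. One sweep between $C_\alpha$ and $C_\beta$ then accounts for all arcs from $[\alpha,\gamma]$ to $(\gamma,\beta]$, and we process $[\gamma,\beta]$. The cost is as in (a).

The recorded predecessors of $b$ form a sequence $z_0=b_0<\dots<b_t=b$, so $tm\le n$. We recover the walk by sweeping between $C_{b_{j-1}}$ and $C_{b_j}$ for each $j$, with $O(n)$ evaluations in all. ∎

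A primitive class $v=(m,q)$ is *solved* once we have an optimal pattern and a potential with $\lambda m+Sq=F(v)$. A pattern $y$ is *anchored at* a link $e$ if it is cheapest among the patterns of its class with $y(e)\ge1$.

**Lemma 6:** Given an anchored pattern of a primitive class $v=(m,q)$ with $m=O(n)$, we can solve $v$ with $O(n\log n)$ evaluations.

*Proof.* Let $y$ be anchored at $e$, with counting function $\pi$. Choose an optimal pattern $y^*$ whose counting function $\pi^*$ minimizes $\omega=\max(\pi^*-\pi)-\min(\pi^*-\pi)$. Apply Lemma 3 to $y$ and $y^*$. One of the resulting patterns contains $e$ and so costs at least as much as $y$. The other is therefore optimal, and its value of $\omega$ is at most $\lceil\omega/2\rceil$. Hence $\omega\le1$.

After adding a constant we have $\pi-1\le\pi^*\le\pi$, so $z_j\le z^*_j\le z_{j+1}$. Thus a sorted walk of $y^*$ lies in the strip of $y$. By Lemma 2, the walk found in Lemma 5(a) has an optimal pattern.

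From now on use the list and the strip of this optimal pattern, for which $\mu=F(v)$. Apply Lemma 5(b) with $\kappa=F(v)$ and $z=z_0$. Sweep from $\psi_0=\psi$ to get labels $\psi_j$ on $\Gamma_j$ for $j\le m$. Since $\psi$ is a distance function and $M'(z_0,z_0)=0$, we have $\psi_m(b+qn)=\psi_0(b)+F(v)$. Moreover,
$$\psi_j(b)-\psi_{j-1}(a)\le w(a,b)\qquad\text{on }\Gamma_{j-1}\times\Gamma_j.\tag{5}$$
Both boundaries have length $F(v)$ over $m$ steps, so (5) is an equality along them.

Modulo $n$, each pair $\{a,a+1\}$ lies in exactly one of $\Gamma_0,\dots,\Gamma_{m-1}$. So there is a function $G$ with $n$-periodic increments such that $\psi_j-G$ is constant on $\Gamma_j$ for each $j=0,\dots,m$. Let $S$ be its increase over a period, and put $r(a,b)=w(a,b)-G(b)+G(a)$. By (5) and periodicity, the minimum of $r$ on each block
$$[z_j,z_{j+1}]\times[z_{j+q},z_{j+q+1}]$$
is attained at both corners $(z_j,z_{j+q})$ and $(z_{j+1},z_{j+q+1})$. Consecutive blocks share a corner, so all these minima have a common value $\lambda$.

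It remains to show that $r\ge\lambda$ everywhere. Let $a\in[z_j,z_{j+1}]$ and $b\in[z_{j'+q},z_{j'+q+1}]$, and use induction on $|j-j'|$. The case $j=j'$ is done. If $j'>j$, the Monge property and the induction hypothesis give
$$r(a,b)\ge r(a,z_{j+q+1})+r(z_{j+1},b)-r(z_{j+1},z_{j+q+1})\ge\lambda.$$
If $j'<j$, use the corner $(z_j,z_{j+q})$ in the same way. Hence $(G,\lambda,S)$ is a potential. The boundary steps are tight, so $\lambda m+Sq=F(v)$. ∎

Classes $(m,q)$ and $(m',q')$ are *neighbors* if $|mq'-m'q|=1$. Both are then primitive. The next lemma moves from a solved class to a neighbor. Part (b) corresponds to one division step of the Euclidean algorithm.

**Lemma 7:** Let $v=(m,q)$ be solved, with $m=O(n)$. Let $v'=(m',q')$ be a neighbor with $m'\le2m$, and put $v_s=v'+sv$ for $s\ge0$. With $O(n\log n)$ evaluations we can do the following.

(a) Solve $v'$.

(b) If $E(v)\ge0$, find $t\ge0$ with $tm\le n$ and solve $v_t$, where
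$$E(v_{t+2})\ge E(v_{t+1}),\qquad\text{and}\qquad E(v_{t-2})\ge E(v_{t-1})\ \text{ if }t\ge2.\tag{6}$$

*Proof.* Use the strip of the optimal pattern of $v$, and write $v_s=(m_s,q_s)$. If $mq'-m'q=1$, put $z=z_0$; then $z+q_sn=z_{m_sq+1}$. Otherwise put $z=z_1$; then $z+q_sn=z_{m_sq}$. In either case, a closed walk of class $v_s$ from $z$ starts and ends in the strip.

All boundary steps are tight for the potential of $v$. So every part of a boundary is shortest among all walks with the same ends and number of steps. By uncrossing with both boundaries, some shortest closed walk of class $v_s$ from $z$ lies in the strip. Its pattern is anchored at $z$ by Lemma 2, because every pattern containing $z$ has a sorted walk from $z$.

For (a), find this walk for $s=0$ by one sweep of $m'\le2m$ steps, and apply Lemma 6.

For (b), let $E_z(v_s)$ be the cost of a pattern of class $v_s$ anchored at $z$, minus $q_sT$. Apply Lemma 5(b) with $\kappa=qT\le F(v)=\mu$, and sweep $m'$ further steps from the labels $\psi$. The label reached at $z+q'n$ is $q'T+\min_{s\ge0}E_z(v_s)$. We thus obtain a minimizer $t$ with $tm\le n$ and an anchored pattern of class $v_t$, to which we apply Lemma 6.

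Finally, apply Lemma 3 to this anchored pattern and an optimal pattern of class $v_{t\pm2}$. One of the two resulting patterns contains $z$, so
$$E_z(v_{t\pm1})+E(v_{t\pm1})\le E_z(v_t)+E(v_{t\pm2}).$$
Since $E_z(v_t)\le E_z(v_{t\pm1})$, this gives (6). ∎

For a solved class $v$ with potential $(G,\lambda,S)$, define the *sign* of $v$ as the sign of $S-T$, and define the linear function
$$L_v(m',q')=\lambda m'+(S-T)q'.$$
Then $L_v(v)=E(v)$. By Lemma 2, $L_v(v')\le E(v')$ for every primitive class $v'$.

**Lemma 8:** Let $v=(m,q)$ and $v'=(m',q')$ be solved classes of opposite signs, with $E(v)\ge0$.

(a) If $L_{v'}(v)\ge0$, a convex combination of their potentials has $S=T$ and $\lambda\ge0$.

(b) If $v$ and $v'$ are neighbors and $m'>n$, then $L_{v'}(v)\ge0$.

*Proof.* (a) Convex combinations of potentials are potentials. Take the one with $S=T$. For it, $\lambda m$ is a convex combination of $L_v(v)$ and $L_{v'}(v)$, which are both nonnegative.

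(b) All steps of an optimal sorted walk of class $v'$ are tight for the potential of $v'$. Since $m'>n$, this walk repeats a link. After translating its parts by multiples of $n$, it splits into two closed walks with tight steps, of classes $\hat v$ and $v'-\hat v$.

Since $v$ and $v'$ are neighbors, $\hat v=\alpha v+\beta v'$ with integers $\alpha,\beta$. The first coordinate of $\hat v$ lies strictly between 0 and $m'$, so $\alpha\ne0$. Exchanging the two walks if necessary, we have $\alpha>0$, and hence $\beta\le0$.

The tight walk of class $\hat v$ shows that $L_{v'}(\hat v)\ge L_v(\hat v)$. Also $L_{v'}(v')=E(v')\ge L_v(v')$. Since $\alpha v=\hat v+|\beta|v'$, we conclude that $L_{v'}(v)\ge L_v(v)\ge0$. ∎

We can now state the algorithm. Whenever a class $v$ is solved, we make two checks. If $E(v)<0$, we stop and return its optimal pattern, which violates (2). Otherwise, if $S=T$, then $\lambda=E(v)/m\ge0$, and we stop with the answer "feasible".

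**Step 0.** Solve $v=(1,0)$ and $v'=(1,1)$.

**Step 1.** If $L_{v'}(v)\ge0$, answer "feasible".

**Step 2.** Find $t$ and solve $v_t$ by Lemma 7(b). Moving outward from $v_t$ by Lemma 7(a), solve all $v_s$ with $\max\{0,t-2\}\le s\le t+2$. The class $v_0=v'$ keeps its old potential.

**Step 3.** If $v_{t+2}$ has the sign of $v'$, or if $t\ge3$ and $v_{t-2}$ has the sign of $v$, answer "feasible".

**Step 4.** Among the classes of Step 2, choose $v_s$ and $v_{s+1}$ of opposite signs. Replace $(v,v')$ by $(v_s,v_{s+1})$ and return to Step 1.

*Proof of Theorem 1.* Step 0 is explicit. We have $F(1,0)=\min_eu(e)$, with the potential $G=0$, $S=0$, $\lambda=F(1,0)$. We also have $F(1,1)=\min_e(u(e)+\bar d(e))$. For this class let $G(a)-G(a-1)$ be the total demand starting at $a$, and take $S=\Delta$ and $\lambda=F(1,1)-\Delta$. A copy starting in $(a,b]$ ends before $b$ or contains $b$. So $G(b)-G(a)\le h(a,b)+\Delta-\bar d(b)$, and this triple is a potential.

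We claim that at Step 1 the classes $v=(m,q)$ and $v'=(m',q')$ are always solved neighbors of opposite signs, with $m\le m'\le2m$. Initially this follows from $0\le T\le\Delta$. Consecutive classes $v_s,v_{s+1}$ are neighbors, and $m_s\le m_{s+1}=m_s+m\le2m_s$. This justifies the use of Lemma 7 in Step 2. If Step 3 does not stop, the first class of Step 2 has the sign of $v'$ and the last has the sign of $v$. So Step 4 is possible and preserves the claim.

Next we check that each answer "feasible" comes with a potential to which Lemma 4 applies. In Step 1 this is Lemma 8(a). In the first case of Step 3, (6) gives
$$L_{v_{t+2}}(v)=L_{v_{t+2}}(v_{t+2})-L_{v_{t+2}}(v_{t+1})\ge E(v_{t+2})-E(v_{t+1})\ge0,$$
so Lemma 8(a) applies to $v$ and $v_{t+2}$. In the second case, similarly, $L_{v_{t-2}}(v)\le E(v_{t-1})-E(v_{t-2})\le0$. Hence
$$L_{v_{t-2}}(v')=E(v_{t-2})-(t-2)L_{v_{t-2}}(v)\ge0,$$
and Lemma 8(a) applies to $v'$ and $v_{t-2}$.

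By Lemma 8(b), Step 2 is reached only when $m'\le n$. Every class that we solve therefore has first coordinate at most $m'+(t+2)m\le4n$, as the lemmas require. Step 4 replaces $m'$ by at least $m'+m\ge\frac32m'$, so there are $O(\log n)$ rounds.

In total we make $O(n\log^2 n)$ evaluations and $O(n\log^2 n)$ other operations, which takes $O(n\log^3 n)$ time. All of them have the form stated in the theorem. The convex combination and the rounding in Lemma 4 are needed only after the decision, to construct $x$. ∎

## 4. Maximization problems with bounded demands

On a unidirectional cycle, the bounded maximum IMFP is
$$
\begin{aligned}
\text{(P2)}\qquad \max\ &\textstyle\sum_{i\in K}x(i)\\
\text{s.t. }\ &g(x,e)\le c^+(e)\quad\text{for every link }e,\\
&0\le x\le d,\quad x\text{ integer}.
\end{aligned}
$$

**Theorem 3:** The bounded maximum IMFP on a unidirectional cycle can be solved deterministically in time (1).

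*Proof.* Let $T^*$ be the optimum of (P2). For $u=c^+$, the system (P1) is solvable exactly when $0\le T\le T^*$. So bisection needs $O(\log\Delta)$ applications of Theorem 1.

For the other bound, run the decision procedure with an indeterminate $T$, keeping an integer interval that contains $T^*$. Resolve a comparison with root $\rho$ by testing whether $T^*\ge\lceil\rho\rceil$ and whether $T^*\ge\lfloor\rho\rfloor+1$. At the end every value in the interval gives the same run as $T^*$ and is therefore feasible. Hence $T^*$ is the upper end of the interval. ∎

The maximum IMFP on a unidirectional cycle is the case in which every $d(i)$ equals the largest capacity. On a bidirectional cycle, the maximum IMFP splits into two unidirectional problems [11]. Demand bounds couple the two directions, and we now show that the problem then becomes hard.

**Theorem 4:** The bounded maximum IMFP on a bidirectional cycle is NP-hard, even if all demands are 1 and all arcs have the same capacity.

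*Proof.* Given a bipartite graph with sides $A,B$ and an integer $r\le\min\{|A|,|B|\}$, it is NP-complete to decide whether there are $r$ vertices on each side with no edge between them. This is the balanced complete bipartite subgraph problem [7, GT24] in the bipartite complement.

Let the edges be $(\alpha_j,\beta_j)$ for $0\le j<N$, where we may assume $N\ge1$. Put $c=r(2N-1)$ and add $c-r$ isolated vertices to $A$. The question is now whether there are $c$ vertices of $A$ and $r$ vertices of $B$ with no edge between them. Write $A=\{1,\dots,p\}$ and $B=\{1,\dots,p'\}$, and put $\varepsilon=1/(4p+12p')$.

Take a circle of length $3N$. Give $\alpha\in A$ the $3N$ points $j+\varepsilon\alpha$, $0\le j<3N$. Give $\beta\in B$ the $2N$ points
$$3j+\varepsilon\big(\alpha_j+2(\beta-\beta_j)\big),\qquad 3j+1+\varepsilon\big(\alpha_j+2(\beta-\beta_j)+|\beta-\beta_j|\big),\qquad 0\le j<N.$$
These *B-points* lie within $1/4$ of $3j$ and $3j+1$ respectively, and both expressions increase strictly with $\beta$. The points of a vertex cut the circle into segments, which form its *chain*.

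The nodes of our cycle are all these points. Each distinct segment is the clockwise path of one commodity of demand 1, and all arcs have capacity $c$. This instance has polynomial size.

Every segment has length at least 1. A segment of $\beta\in B$ has length exactly 1 if and only if, for some $j$, we have $\beta=\beta_j$ and the segment starts at $3j+\varepsilon\alpha_j$. We call such a starting point *special*. The segment then also belongs to $\alpha_j$. Thus the segments of length 1 are exactly those of the chains of $A$, and the chains of $\alpha$ and $\beta$ share a segment exactly when $(\alpha,\beta)$ is an edge.

By comparing lengths, at most $3Nc$ commodities can go clockwise. Equality requires that all of them have length 1 and that every clockwise arc be saturated. Then at each node equally many chosen segments start and end. The chains of $A$ have disjoint sets of points, so equality holds exactly for unions of $c$ chains of $A$.

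For the other direction we use a second length. Give each gap between consecutive B-points the length $1/p'$, spread uniformly, so that the circle has second length $2N$. Let $\varphi$ be the clockwise shift by second length 1. It maps each B-point to the next point of its chain and is affine on each gap.

In the original length, $\varphi$ moves every B-point by at least 1, with equality only at special points. No two special points are consecutive B-points, so the same holds for every point of the circle. Hence every segment has second length at most 1, with equality exactly for the segments of the chains of $B$.

Each counterclockwise path therefore has second length at least $2N-1$. So at most $2Nc/(2N-1)=2Nr$ commodities can go counterclockwise. As before, equality forces a union of $r$ chains of $B$. Conversely, such a union puts load exactly $r(2N-1)=c$ on every counterclockwise arc.

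Each commodity can be used in only one direction. So a flow of value $3Nc+2Nr$ exists if and only if there are $c$ chains of $A$ and $r$ chains of $B$ with no common segment. This is the given question. ∎

## References

[1] Adamy, U., C. Ambühl, R. S. Anand, and T. Erlebach, "Call control in rings," *Algorithmica* 47 (2007), 217-238.

[2] Aggarwal, A., M. M. Klawe, S. Moran, P. Shor, and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica* 2 (1987), 195-208.

[3] Anand, R. S. and T. Erlebach, "Routing and call control algorithms for ring networks," *Algorithms and Data Structures (WADS 2003)*, Springer, 2003.

[4] Aubry, S. and P. Y. Le Daeron, "The discrete Frenkel-Kontorova model and its extensions I," *Physica D* 8 (1983), 381-422.

[5] Bartholdi, J. J., J. B. Orlin, and H. D. Ratliff, "Cyclic scheduling via integer programs with circular ones," *Operations Research* 28 (1980), 1074-1085.

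[6] Chou, W. and R. B. Griffiths, "Ground states of one-dimensional systems using effective potentials," *Physical Review B* 34 (1986), 6219-6234.

[7] Garey, M. R. and D. S. Johnson, "Computers and Intractability," Freeman, San Francisco, 1979.

[8] Megiddo, N., "Combinatorial optimization with rational objective functions," *Mathematics of Operations Research* 4 (1979), 414-424.

[9] Murota, K., "Discrete Convex Analysis," SIAM, Philadelphia, 2003.

[10] Myung, Y.-S., "Multicommodity flows in cycle graphs," *Discrete Applied Mathematics* 154 (2006), 1615-1621.

[11] Myung, Y.-S., "Polynomial time algorithms for solving the multicommodity flow problems on two types of directed cycles," 2009.

[12] Okamura, H. and P. D. Seymour, "Multicommodity flows in planar graphs," *Journal of Combinatorial Theory Series B* 31 (1981), 75-81.

[13] Reif, J. H., "Minimum s-t cut of a planar undirected network in O(n log² n) time," *SIAM J. Computing* 12 (1983), 71-81.

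[14] Wan, P.-J. and Y. Yang, "Load-balanced routing in counter rotated SONET rings," *Networks* 35 (2000), 279-286.

[15] Wilfong, G. and P. Winkler, "Ring routing and wavelength translation," *Proceedings of the Ninth ACM-SIAM Symposium on Discrete Algorithms* (1998), 333-341.
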